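# An Elementary Consistency Proof for Least Trimmed Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neykov, Čížek, Filzmoser and Neytchev (2012) showed that least trimmed quantile regression consistently estimates the slopes and a shifted intercept. A short, self-contained proof is given, and it yields almost sure convergence. The setting is a linear model with an intercept, i.i.d. integrable observations and non-collinear covariates. The errors are independent of the covariates and have a bounded unimodal density for which the shift is well defined. One inequality turns the trimmed estimator into an approximate M-estimator with a fixed Lipschitz loss, and a sign argument locates the minimum of the expected loss. On a compact parameter space containing the limit, the only limit theorem needed is the strong law of large numbers.

*Key words:* Quantile regression, Trimming, Strong consistency, Capped loss, Unimodality

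## 1. Introduction

Let the data follow the linear model

$$y_i=x_i^T\beta^0+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the first coordinate of $x_i\in\mathbb R^p$ equals 1, and write $r_i(\beta)=y_i-x_i^T\beta$. For a fixed $\tau\in(0,1)$, quantile regression (Koenker and Bassett, 1978) minimizes the sum of the losses $\rho(r_i(\beta))$, where

$$\rho(z)=\max\{\tau z,(\tau-1)z\}.$$

To resist leverage points, the least trimmed quantile regression (LTQR) estimator of Neykov et al. (2012) retains only the $k$ smallest losses. Their Theorem 2, which is the subject of this paper, states that LTQR converges to $\beta^0$ up to an explicit shift of the intercept. Their breakdown point result is independent of it and is not treated here.

The original proof works with a trimming threshold that varies with $\beta$. It draws on two lemmas and a general consistency theorem of Čížek (2008), a lemma of Čížek (2006), and the theory of Vapnik–Chervonenkis classes. The limit is identified by taking the location theorem of Tableman (1994), proved for $\tau=1/2$, and applying it conditionally on the covariates. This last step needs a further argument: the threshold is common to all observations, so the probability of being retained depends on the covariates. Among related results, Víšek (2006) and Zuo (2022) treat least trimmed squares, the latter by a Glivenko–Cantelli theorem for losses with a varying threshold. Shen and Sanghavi (2019) allow general losses but assume identification.

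The proof below uses a single nonrandom threshold. As a result, only one sample quantile has to converge, and the limit of the trimmed objective function is never needed. Conditioning on the covariates also becomes immediate. The required fact about the location model is proved directly for every $\tau$, and none of the results just listed is used.

The ingredients have precedents. Capped losses go back to Huber (1964). Their relation to sums of order statistics is the variational formula of Rockafellar and Uryasev (2000) and Ogryczak and Tamir (2003). The closest approach to identification is that of Fasano et al. (2012); see also Mizera (1994). They view an S-functional with a symmetric loss as an M-functional with a fixed scale, and handle asymmetric errors by Ibragimov's (1956) theorem on log-concave convolutions. Our sign argument is the classical monotone likelihood ratio device for such convolutions (Karlin, 1968), and the final compactness step is in the manner of Wald (1949). The contribution is the reduction of LTQR to these simple tools.

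Section 2 gives the reduction, Section 3 states the assumptions and the theorem, and Section 4 concludes. All proofs are collected at the end.

## 2. The LTQR estimator as an approximate M-estimator

Given $B\subseteq\mathbb R^p$ and $1\le k\le n$, an LTQR estimator is any

$$\hat\beta_n\in\arg\min_{\beta\in B}Q_{n,k}(\beta),\qquad Q_{n,k}(\beta)=\min_{|I|=k}\sum_{i\in I}\rho(r_i(\beta)), \tag{2}$$

where $I$ runs over subsets of $\{1,\dots,n\}$. Instead of discarding large losses, one can cap them at a level $c$:

$$M_n(\beta)=\frac1n\sum_{i=1}^n\min\{\rho(r_i(\beta)),c\}.$$

A deterministic inequality connects the two criteria.

**Lemma 1.** *Let $0<c<\infty$ and $b\in B$, and let $t$ be the $k$th smallest of the losses $\rho(r_i(b))$. Then*

$$M_n(\hat\beta_n)\le M_n(b)+|t-c|.$$

The error term involves the residuals at $b$ alone. We shall take $b$ to be the anticipated limit of $\hat\beta_n$, and $c$ to be the limit of $t$.

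## 3. Strong consistency of the LTQR estimator

Fix $\lambda\in(0,1]$ and let $k=k_n=\lfloor\lambda n\rfloor$.

**Assumption D.** The pairs $(x_i,\varepsilon_i)$ are i.i.d. copies of an integrable pair $(x,\varepsilon)$. The error $\varepsilon$ is independent of $x$, and $P(x^Tv\ne0)>0$ for every $v\neq0$.

**Assumption F.** The distribution function $F$ of $\varepsilon$ has a bounded density $f$ that is nondecreasing on $(-\infty,z_0]$ and nonincreasing on $[z_0,\infty)$ for some $z_0$. A flat top of $f$, if present, has probability at most $\lambda$; that is, $P(f(\varepsilon)=\operatorname{ess\,sup}f)\le\lambda$.

The support of $F$ is then an interval, whose endpoints we denote by $F^{-1}(0)$ and $F^{-1}(1)$. For $0\le a\le1-\lambda$, let $\Delta(a)$ be the interval from $F^{-1}(a)$ to $F^{-1}(a+\lambda)$, and put

$$C(a)=\int_{\Delta(a)}\rho\big(z-F^{-1}(a+\tau\lambda)\big)\,dF(z)=\int_0^\lambda\rho\big(F^{-1}(a+w)-F^{-1}(a+\tau\lambda)\big)\,dw. \tag{3}$$

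Since $F^{-1}$ is continuous and integrable on $(0,1)$, the function $C$ is continuous. Following Neykov et al. (2012), choose a minimizer $a^*$ of $C$ and define

$$\mu^*=F^{-1}(a^*+\tau\lambda),\qquad \beta^*=\beta^0+(\mu^*,0,\dots,0)^T. \tag{4}$$

**Theorem 1.** *Let $\tau\in(0,1)$ and $\lambda\in(0,1]$, and suppose that model (1) satisfies Assumptions D and F. Then $\beta^*$ is uniquely determined by (4). If $B$ is compact and contains $\beta^*$, every choice of minimizers in (2) satisfies $\hat\beta_n\to\beta^*$ almost surely.*

This gives Theorem 2 of Neykov et al. (2012) with a stronger mode of convergence, and without their moments of order $1+\delta$ or differentiability of $f$. Four conditions that are implicit there have been written out.

- *Independence of $x$ and $\varepsilon$.* Their proof uses it in the form $F_{y|x}(t)=F(t-x^T\beta^0)$.
- *Non-collinearity.* If $x^Tv=0$ almost surely, then $\beta^0$ and $\beta^0+v$ generate the same data.
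- *The inclusion $\beta^*\in B$.* Any limit of a sequence in $B$ lies in $B$.
- *The bound on a flat top.* It is automatic for a density with a unique mode, and it is necessary for (4) to define a single vector. Indeed, let $h=\operatorname{ess\,sup}f$. The slope of $F^{-1}$ is at least $1/h$, with equality on the flat top. By (3), every $\Delta(a)$ inside the top minimizes $C$, so a top of probability above $\lambda$ gives a continuum of values $\mu^*$.

For $\lambda<1$, the variable $\rho(\varepsilon-\mu^*)$ has no atoms and its support is an interval. It therefore has a unique $\lambda$-quantile $c\in(0,\infty)$, which will be our cap. For $\lambda=1$, put $c=\infty$. Define

$$L(m)=E\min\{\rho(\varepsilon-\mu^*-m),c\}.$$

**Lemma 2.** *If $E|\varepsilon|<\infty$ and Assumption F holds, then $L(m)>L(0)$ for all $m\ne0$, whichever minimizer $a^*$ is chosen.*

Theorem 1 follows from the two lemmas and the strong law. Compactness can also be dropped, at the cost of one classical uniform limit theorem.

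**Corollary 1.** *Under Assumptions D and F, the convergence in Theorem 1 also holds for $B=\mathbb R^p$.*

## 4. Summary and conclusions

The LTQR estimator nearly minimizes an ordinary sample mean of capped losses. For unimodal errors independent of the covariates, the shifted regression function minimizes the expected capped loss at every value of the covariates. Under Assumptions D and F, these two facts give strong consistency for all $\tau\in(0,1)$ and $\lambda\in(0,1]$. The case $\tau=1/2$ is least trimmed absolute deviations regression.

## Proofs

**Proof of Lemma 1:** Let

$$\Phi(\beta,s)=\sum_{i=1}^n\min\{\rho(r_i(\beta)),s\}-(n-k)s.$$

In the sum, bound the terms with the $k$ smallest losses by those losses, and the other terms by $s$. This gives $\Phi(\beta,s)\le Q_{n,k}(\beta)$, with equality when $s$ is the $k$th smallest loss. Also, $\Phi$ is $n$-Lipschitz in $s$, as its slopes lie between $k-n$ and $k$. Hence

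$$\Phi(\hat\beta_n,c)\le Q_{n,k}(\hat\beta_n)\le Q_{n,k}(b)=\Phi(b,t)\le\Phi(b,c)+n|t-c|.$$

Add $(n-k)c$ and divide by $n$. □

**Proof of Lemma 2:** After shifting the errors, we may assume $\mu^*=0$. If $\lambda=1$, then $L'(m)=F(m)-\tau$ has the sign of $m$, and we are done.

Let $\lambda<1$. The set $W=\{\rho<c\}$ is an interval $(l,u)$ of probability $\lambda$. The tent function $g=\max\{c-\rho,0\}$ vanishes outside $W$ and equals $\min\{(1-\tau)(z-l),\tau(u-z)\}$ on $W$. Since

$$c-L(m)=H(m):=\int g(z-m)f(z)\,dz,$$

we must show that $H(m)<H(0)$ for $m\ne0$.

First, $W=\Delta(a^*)$ up to an $F$-null set. To see this, note that $W$ agrees with $\Delta(F(l))$ up to such a set, and that a $\tau$-quantile minimizes the expected loss $\rho$. Thus

$$\int_{\Delta(a^*)}\rho\,dF=C(a^*)\le C(F(l))\le\int_W\rho\,dF.$$

Both sets have probability $\lambda$, while $\rho<c$ on $W$ and $\rho>c$ outside $[l,u]$. So the sets agree, and by (4) the point 0 divides $W$ into parts of probability $\tau\lambda$ and $(1-\tau)\lambda$.

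*Case 1: $f$ is not almost everywhere constant on $W$.* Let $df$ be the finite signed Stieltjes measure of $f$; for smooth $f$ it is $f'(z)\,dz$. It is nonnegative to the left of $z_0$ and nonpositive to the right. Integration by parts gives

$$H'(m)=-\int g'(z-m)f(z)\,dz=\int g(z-m)\,df(z).$$

In particular,

$$\int g\,df=H'(0)=-(1-\tau)\cdot\tau\lambda+\tau\cdot(1-\tau)\lambda=0. \tag{5}$$

As $df$ does not vanish on $W$, (5) forces it to have mass of both signs there. Consequently $z_0\in W$, and $df$ does not vanish on $W\setminus\{z_0\}$.

Let $m>0$ and put $R(z)=g(z-m)/g(z)$ for $z\in W$. This ratio is zero for $z\le l+m$. It is positive and strictly increasing on the rest of $W$, because $\log g$ is strictly concave on $W$. Hence

$$\varphi(z)=g(z-m)-R(z_0)g(z),\qquad z\in\mathbb R,$$

is nonpositive to the left of $z_0$, zero at $z_0$, and nonnegative to the right. These signs are opposite to those of $df$, so (5) gives

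$$H'(m)=\int\varphi\,df\le0.$$

For $m<z_0-l$ the inequality is strict, since $\varphi$ then has no zero in $W\setminus\{z_0\}$. Therefore $H(m)<H(0)$ for all $m>0$. Replacing $(\varepsilon,\tau)$ by $(-\varepsilon,1-\tau)$ settles $m<0$.

*Case 2: $f$ equals a constant $h>0$ almost everywhere on $W$.* (This cannot occur if $f$ is strictly unimodal.) The closure $S$ of $\{f\ge h\}$ is an interval containing $W$. If $\Delta(a)\subseteq S$, then $F^{-1}$ has slope at most $1/h$ on $(a,a+\lambda)$, and (3) gives

$$C(a)\le\int_0^\lambda\rho\big((w-\tau\lambda)/h\big)\,dw=C(a^*).$$

The inequality is strict unless $f=h$ almost everywhere on $\Delta(a)$. Such intervals cover $S$, so the minimality of $a^*$ shows that $S$ is a flat top. Assumption F now gives $S=[l,u]$. Thus $f<h$ outside $[l,u]$, and $H(m)<h\int g(z)\,dz=H(0)$ for $m\ne0$. □

**Proof of Theorem 1:** Fix any minimizer $a^*$ and let $M(\beta)=EM_n(\beta)$. We have $r_i(\beta)=\varepsilon_i-\mu^*-x_i^T(\beta-\beta^*)$. Conditioning on $x$ and using Assumption D and Lemma 2, we obtain

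$$M(\beta)=E\,L\big(x^T(\beta-\beta^*)\big)>L(0)=M(\beta^*)\qquad\text{for }\beta\ne\beta^*. \tag{6}$$

If $\lambda<1$, the $k_n$th smallest of the i.i.d. losses $\rho(r_i(\beta^*))=\rho(\varepsilon_i-\mu^*)$ tends almost surely to their unique $\lambda$-quantile $c$. This follows from the strong law for their empirical distribution function at rational points. By Lemma 1, almost surely

$$M_n(\hat\beta_n)\le M_n(\beta^*)+o(1). \tag{7}$$

If $\lambda=1$, (7) holds because $M_n=Q_{n,n}/n$.

The function $M_n$ has Lipschitz constant $n^{-1}\sum_i\|x_i\|$, and $M$ has Lipschitz constant $E\|x\|$. By the strong law, almost surely these constants are bounded and $M_n(\beta)\to M(\beta)$ for every rational $\beta$. On this event,

$$M_n\to M\quad\text{uniformly on bounded sets}. \tag{8}$$

By (7) and (8), each limit point $b$ of $(\hat\beta_n)$ satisfies $M(b)\le M(\beta^*)$, and so equals $\beta^*$ by (6). Since $B$ is compact, $\hat\beta_n\to\beta^*$.

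Finally, given two vectors obtained from (4), take for $B$ a closed ball containing both. The estimator converges to each of them, so they coincide. □

**Proof of Corollary 1:** Statements (6)–(8) do not use compactness. It therefore suffices to show that $(\hat\beta_n)$ is almost surely bounded.

If $\lambda=1$, then $M_n$ is convex. Whenever $\|\hat\beta_n-\beta^*\|>1$, the segment between these points contains a point $b_n$ with $\|b_n-\beta^*\|=1$ and $M_n(b_n)\le M_n(\beta^*)$. By (6) and (8), this happens only finitely often.

If $\lambda<1$, we use the theorem of Vapnik and Chervonenkis (1971) that, for i.i.d. Euclidean vectors, empirical probabilities converge almost surely uniformly over all half-spaces. We have $\min\{\rho,c\}=\int_0^c1_{\{\rho>s\}}\,ds$, and each set $\{(x,y):\rho(y-x^T\beta)>s\}$ is a disjoint union of two half-spaces. Hence $M_n\to M$ uniformly on $\mathbb R^p$ almost surely, and (6) and (7) give $M(\hat\beta_n)\to M(\beta^*)$.

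Suppose that $\|\hat\beta_n\|\to\infty$ and $\hat\beta_n/\|\hat\beta_n\|\to v$ along a subsequence. Since $L\ge L(0)$ and $L(m)\to c>L(0)$ as $|m|\to\infty$, Fatou's lemma gives, along that subsequence,

$$\liminf M(\hat\beta_n)-M(\beta^*)\ge\big(c-L(0)\big)P(x^Tv\ne0)>0.$$

This is a contradiction. □
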